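\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\av}{^{\mathrm a}}
\newcommand{\rd}{_{\mathrm r}}
\newcommand{\Pg}{P_{\mathrm g}}
\DeclareMathOperator{\tr}{tr}
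\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Time-Average Linear Quadratic Gaussian Control for\\ Controllable Descriptor Systems with Indefinite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time-average linear quadratic Gaussian control problem with full information for well-posed, behaviorally controllable descriptor systems. The index and the symmetric weight matrix are arbitrary, and stability is not imposed. Over solutions of at most exponential growth, the optimal cost is finite if and only if the Kalman-Yakubovich-Popov (KYP) inequalities for all positive discount rates have solutions whose KYP matrices share one null space. The optimal cost is then attained and equals $\tr(P\av NN\T)$, where $N$ is the noise matrix. Without the growth restriction, it is either this number or $-\infty$. The matrix $P\av$ comes from the spectral factor of a rescaled Popov function with factorial weights. It solves the KYP inequality, but in general not the Lur'e equation. In an example with three states the optimal cost is $1/\sqrt2$, whereas the stabilizing solution of the Lur'e equation gives $1$ and the vanishing discount limit gives $0$. If there are no cost-free unstable modes, then $P\av$ is the vanishing discount limit for \emph{hyperbolic} discounting.
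\end{abstract}

\section{Introduction}

This paper is about the long-run behavior of the stochastic descriptor system
\begin{equation}\label{eq:sys}
 \mathrm{d}Ex(t)=(Ax(t)+Bu(t))\dd t+N\dd w(t),\qquad Ex(0)=\xi_0 .
\end{equation}
Here $sE-A\in\R[s]^{n\times n}$ is a regular pencil, $B\in\R^{n\times m}$, and $N\in\R^{n\times n_w}$. The process $w$ is a standard Wiener process of dimension $n_w\ge1$ with respect to a filtration $(\mathcal F_t)_{t\ge0}$, and $\xi_0$ is $\mathcal F_0$-measurable and square integrable. A \emph{solution} is a progressively measurable process $z=(x,u)$ that satisfies \eqref{eq:sys} in integrated form and has $\bE\int_0^T\|z\|^2\dd t<\infty$ for all $T$. In particular, the controller has full information. For arbitrary $Q=Q\T$, $S$ and $R=R\T$ we want to minimize the \emph{time-average cost}
\[
 J\av(z)=\limsup_{T\to\infty}\frac{J_T(z)}{T},\qquad
 J_T(z)=\bE\int_0^T z(t)\T\begin{bmatrix}Q&S\\S\T&R\end{bmatrix}z(t)\dd t .
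\]

For $E=I_n$, nonnegative weights and $R>0$, and under stabilizability and detectability, the optimal cost is $\tr(P_+NN\T)$. Here $P_+$ is the stabilizing solution of the algebraic Riccati equation \citep{KS72}. Indefinite weights were treated by \citet{MWY21}, who optimize over stabilizing feedback laws. For deterministic descriptor systems, \citet{RRV15} and \citet{RV19} replaced the Riccati equation by a Lur'e equation and removed all assumptions on the index and the weights. On this basis, \citet{MPV20} solved the \emph{discounted} problem for \eqref{eq:sys} with a zero terminal condition on the discounted state. For a stabilizable system, that problem is feasible exactly if the Kalman-Yakubovich-Popov (KYP) inequality is solvable, and its value is given by the stabilizing solution $P_+$ of the Lur'e equation. They left the time-average problem open and suggested that similar results should hold for it.

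If $Ex$ is required to be bounded in mean square, then It\^o's formula gives the lower bound $\tr(P_+NN\T)$ at once. The difficulty is that the functional $J\av$ imposes no such condition, and for indefinite weights a growing state can lower the cost. The same difficulty arises in the deterministic problem with free terminal state. There one usually assumes that the Riccati equation or inequality has a negative semidefinite solution \citep{Tre89,VSB18}. That assumption implies the frequency inequality on the right half-plane considered by \citet{Wil71}, but does not follow from it \citep{Wil74}. Tauberian theorems that identify average values with limits of discounted values \citep{OV13} need bounded costs and do not apply here.

We assume that \eqref{eq:sys} is well-posed and behaviorally controllable, and we assume nothing about the index or the weights. Our results are as follows.
\begin{enumerate}[a)]
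\item Over solutions of at most exponential growth, the optimal cost is finite if and only if the discounted KYP inequalities can be solved for all positive discount rates with a common null space (Theorem~\ref{thm:feas}). Feasibility of all discounted problems is not enough.
\item The optimal cost is then $\tr(P\av NN\T)$ for an explicitly constructed solution $P\av$ of the KYP inequality, and it is attained (Theorems~\ref{thm:value} and~\ref{thm:exist}).
\item Over all solutions, the optimal cost is the same number or $-\infty$ (Theorem~\ref{thm:all}).
\end{enumerate}
Corollary~\ref{cor:lure} gives conditions under which $P\av=P_+$. In general, the optimal cost is given neither by $P_+$ nor by the limit of the discounted values, see Example~\ref{ex:main}. Once cost-free unstable modes have been removed, the discount factor that leads to $P\av$ is $(1+\varepsilon t)^{-1}$ rather than $\e^{-\varepsilon t}$.

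We use several classical tools. These are the transformation of \citet{Goh66} for singular problems \citep[see also][]{CA78}, the two-variable polynomial calculus of \citet{WT98}, and Landau's argument on Laplace transforms of positive functions \citep{Wid41}. The main new ingredient is a grading of the trajectories according to how many times the running cost is a total derivative along them.

Throughout, $\partial=\mathrm d/\mathrm dt$, $\C^+$ is the open right half-plane, and $\widehat f(\lambda)=\int_\R\e^{-\lambda t}f(t)\dd t$. Real spaces and maps are complexified when needed. The letter $C$ denotes constants that may change from line to line.

\section{Formulation of the problem}

Let $\cV\subseteq\R^{n+m}$ be the \emph{system space}, i.\,e., the smallest subspace in which all solutions of the noise-free system evolve. Then $\cX=\begin{bmatrix}E&0\end{bmatrix}\cV$ is the space of consistent initial values, and we take $\xi_0$ with values in $\cX$. Our standing assumption is
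\begin{equation}\label{eq:A}\tag{A}
 \operatorname{im}N\subseteq\cX,\qquad \rk\begin{bmatrix}\lambda E-A&B\end{bmatrix}=n\quad\forall\,\lambda\in\C .
\end{equation}
The first condition is well-posedness as in \citet[Lemma~2]{MPV20}. The second is behavioral controllability. Impulse controllability is not assumed.

\begin{definition}
A process $z$ is of \emph{exponential order} if $\bE\int_0^\infty\e^{-\sigma t}\|z\|^2\dd t<\infty$ for some $\sigma\in\R$. The \emph{optimal cost} is
\[
 W\av(\xi_0)=\inf\{J\av(z): z\text{ is a solution of \eqref{eq:sys} of exponential order}\}.
\]
The problem is \emph{feasible} if $W\av(\xi_0)$ is finite for all $\xi_0$.
\end{definition}

For all solutions constructed below, $J_T/T$ has a limit in $[-\infty,\infty)$. Hence the results do not change if $J\av$ is defined as a limit, as in \citet{MPV20}.

Let $\cE$ and $\cA$ be the restrictions of $\begin{bmatrix}E&0\end{bmatrix}$ and $\begin{bmatrix}A&B\end{bmatrix}$ to $\cV$. By the feedback equivalence form \citep{RRV15,MPV20}, both map into $\cX$, and the solutions of \eqref{eq:sys} are the $\cV$-valued solutions of
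\[
 \mathrm d\cE z=\cA z\dd t+N\dd w,\qquad \cE z(0)=\xi_0 .
\]
Moreover, $\cE$ and all $\lambda\cE-\cA$ with $\lambda\in\C$ are onto $\cX$. We call any pair with these surjectivity properties a \emph{controllable pair}. In suitable coordinates it reads $\cE=\begin{bmatrix}I&0\end{bmatrix}$, $\cA=\begin{bmatrix}A_1&B_1\end{bmatrix}$ with $(A_1,B_1)$ controllable. We write $m=\dim\ker\cE$ for the pair at hand. A \emph{trajectory} is a deterministic, locally square integrable function $y$ with $\partial\cE y=\cA y$.

Let $M$ be the symmetric operator on $\cV$ that represents the restriction of the weight form to $\cV$. For symmetric $P$ on $\cX$ and a discount rate $\sigma$, put
\[
 \cL_\sigma(P)=\cA\T P\cE+\cE\T P\cA-\sigma\cE\T P\cE,\qquad \cK_\sigma(P)=M+\cL_\sigma(P).
\]
The \emph{KYP inequality} $\cK_\sigma(P)\ge0$ says that
\[
 \begin{bmatrix}A\T PE+E\T PA-\sigma E\T PE+Q&E\T PB+S\\B\T PE+S\T&R\end{bmatrix}
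\]
is positive semidefinite on $\cV$. It belongs to the discount factor $\e^{-\sigma t}$, so $\sigma=-2\beta$ in the notation of \citet{MPV20}. With $\cZ_\lambda=\ker(\lambda\cE-\cA)$ we have
\begin{equation}\label{eq:orth}
 z_0^*\cL_\sigma(P)z_1=(\bar\lambda+\mu-\sigma)(\cE z_0)^*P\cE z_1\qquad\text{for }z_0\in\cZ_\lambda,\ z_1\in\cZ_\mu .
\end{equation}

We need three known facts. The first two hold for every controllable pair.
\begin{enumerate}[(F1)]
\item \emph{Image representation} (Brunovsk\'y form; see also \citealp{PW98}). There is a real polynomial matrix $Z$ whose $m$ columns form a basis of $\cZ_\lambda$ for every $\lambda\in\C$. Every such $Z$ has a polynomial left inverse $Z^-$, and every trajectory is $y=Z(\partial)\ell$ with the distribution $\ell=Z^-(\partial)y$. Every vector of $\cV$ equals $(Z(\partial)\ell)(0)$ for some $\ell\in C_c^\infty(-1,1)$. A linear functional that vanishes on $\cZ_\lambda$ for infinitely many $\lambda$ is zero.
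\item \emph{KYP lemma} \citep{Ran96}. The inequality $\cK_\sigma(P)\ge0$ is solvable if and only if $M\ge0$ on $\cZ_\lambda$ whenever $2\re\lambda=\sigma$. The inequality $\cK_\sigma(P)>0$ is solvable if and only if $M>0$ on these spaces and on $\ker\cE$.
\item \emph{Spectral factorization} \citep{You61,Cal85}. Let $\Theta(\eta)=\Theta(-\eta)\T$ be a real polynomial matrix with $\Theta\ge0$ on $\ii\R$ and $\det\Theta\not\equiv0$. Then $\Theta(\eta)=F(-\eta)\T F(\eta)$ for a square real polynomial matrix $F$ with $\det F\ne0$ on $\C^+$. This \emph{spectral factor} is unique up to a constant orthogonal left factor.
\end{enumerate}
For such $\Theta$ of bounded degree, $F(\zeta)\T F(\eta)$ depends continuously on $\Theta$. Indeed, along a convergent sequence of such matrices the factors have bounded degrees and coefficients. By Hurwitz's theorem, each of their limit points is a spectral factor of the limit.

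\section{Structure of stochastic descriptor systems}\label{sec:structure}

In this section we simplify the problem in two steps and then construct the matrix $P\av$. The feasibility criterion will be the following condition.
\begin{equation}\label{eq:K}\tag{K}
 \text{There are $P_\sigma$, $\sigma>0$, such that $\cK_\sigma(P_\sigma)\ge0$ and $\ker\cK_\sigma(P_\sigma)$ does not depend on $\sigma$.}
\end{equation}

A \emph{cost-free mode} is a vector $z_0\in\cZ_\lambda\setminus\{0\}$ with $\lambda\in\C^+$ and $Mz_0=0$. For $\cU=\operatorname{span}\{\re z_0,\im z_0\}$ we have $M\cU=0$ and $\cA\cU\subseteq\cE\cU$. So the data induce a problem on $\cV/\cU$ and $\cX/\cE\cU$, again with a controllable pair.

\begin{lemma}\label{lem:free}
The quotient map preserves $J_T$. It maps the solutions with initial value $\xi_0$ onto those with the projected initial value, and the same is true for solutions of exponential order. Condition \eqref{eq:K} holds for the quotient problem if and only if it holds for the original one.
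\end{lemma}

\begin{proof}
Clearly solutions project to solutions with the same cost. To lift a solution $\bar z$, choose a projector $\varpi$ of $\cX$ onto $\cE\cU$ and a right inverse $\cE^-:\cE\cU\to\cU$ of $\cE$. Choose a section $\iota:\cV/\cU\to\cV$ with $\varpi\cE\iota=0$, which can be achieved by subtracting $\cE^-\varpi\cE\iota$ from any section. Then $z=\iota\bar z+\cE^-\eta$ is a lift, where $\eta$ solves the linear equation
\[
 \mathrm d\eta=\varpi\cA(\iota\bar z+\cE^-\eta)\dd t+\varpi N\dd w,\qquad\eta(0)=\varpi\xi_0 .
\]
It is of exponential order if $\bar z$ is.

Condition \eqref{eq:K} pulls back from the quotient. Conversely, assume \eqref{eq:K}. By \eqref{eq:orth}, $z_0\in\ker\cK_\sigma(P_\sigma)$ for $\sigma=2\re\lambda$, and hence for all $\sigma>0$. This means $(\cA+(\lambda-\sigma)\cE)\T P_\sigma\cE z_0=0$. Controllability gives $P_\sigma\cE z_0=0$, so all $P_\sigma$ descend to the quotient.
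\end{proof}

After finitely many such steps there are no cost-free modes left. Consider next the frequency condition
\begin{equation}\label{eq:P}\tag{P}
 M>0\ \text{ on }\cZ_\lambda\qquad\forall\,\lambda\in\C^+ .
\end{equation}
The following lemma carries out Goh's transformation for all discount rates at once. Objects that belong to the reduced pair carry the index r.

\begin{lemma}\label{lem:goh}
Assume \eqref{eq:P}. Then there are a controllable pair $\cE\rd,\cA\rd:\cV\rd\to\cX\rd$, surjections $\pi:\cV\to\cV\rd$ and $\pi_0:\cX\to\cX\rd$ with $\pi_0\cE=\cE\rd\pi$ and $\pi_0\cA=\cA\rd\pi$, and symmetric polynomial matrices $\Pg(\sigma)$ and $M\rd(\sigma)$ with the following properties.
\begin{enumerate}[a)]
\item $\cK_\sigma(\Pg(\sigma))=\pi\T M\rd(\sigma)\pi$ for all $\sigma$.
\item $\pi$ maps $\cZ_\lambda$ bijectively onto $\ker(\lambda\cE\rd-\cA\rd)$ for all $\lambda\in\C$.
\item For $\sigma>0$, every solution of $\cK_\sigma(P)\ge0$ has the form $P=\Pg(\sigma)+\pi_0\T P\rd\pi_0$.
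\item If $v\in\ker\cE\rd$ and $v\T M\rd(\sigma)v\equiv0$, then $v=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity maps with $\Pg=0$ and $M\rd=M$ satisfy a)--c). Suppose that a)--c) hold and that $v\neq0$ violates d). We show that $\dim\cV\rd$ can be lowered.

The vector $b=\cA\rd v$ is nonzero. Otherwise $v$ would lie in every $\ker(\lambda\cE\rd-\cA\rd)$, and a), b) and \eqref{eq:orth} would contradict \eqref{eq:P}. By (F2), $\cK_\sigma(P)\ge0$ is solvable for each $\sigma>0$. For every solution, a) and c) give
\begin{equation}\label{eq:H}
 \cK_\sigma(P)=\pi\T H\pi,\qquad H=M\rd(\sigma)+\cL_{\mathrm r,\sigma}(P\rd)\ge0 .
\end{equation}
From $v\T Hv=0$ we get $0=Hv=M\rd(\sigma)v+\cE\rd\T P\rd b$. Since $\cE\rd\T$ is injective, $P\rd b=c(\sigma)$ for a polynomial vector $c$ that does not depend on the solution.

Choose a symmetric polynomial matrix $P_1(\sigma)$ with $P_1(\sigma)b=c(\sigma)$. Then $M\rd(\sigma)+\cL_{\mathrm r,\sigma}(P_1(\sigma))$ annihilates $v$, and $P\rd-P_1(\sigma)$ annihilates $b$. So we can add $\pi_0\T P_1\pi_0$ to $\Pg$ and pass to $\cV\rd/\R v$ and $\cX\rd/\R b$, keeping a) and c). Property b) persists because $\lambda\cE\rd-\cA\rd$ maps $\C v$ bijectively onto $\C b$.
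\end{proof}

By b), $\pi Z$ is an image representation of the reduced pair. By \eqref{eq:H}, $M\rd(\sigma)\ge0$ on $\ker\cE\rd$ for $\sigma>0$. The strict version is a generalized Legendre-Clebsch condition:
\begin{equation}\label{eq:L}\tag{L}
 M\rd(\sigma)>0\ \text{ on }\ker\cE\rd\qquad\forall\,\sigma>0 .
\end{equation}

Lemma~\ref{lem:goh} also has a meaning in the time domain. For a solution $z$ let $Y(t)=\bE[z(t)z(t)\T]$, $Y\rd=\pi Y\pi\T$ and $J(t)=J_t(z)$, all extended by zero to $t<0$. Put $X_0=\bE[\xi_0\xi_0\T]$ and $\Xi=X_0\delta_0+NN\T\mathbf 1_{[0,\infty)}$. It\^o's formula gives, in the sense of distributions,
\begin{equation}\label{eq:mom}
 \partial(\cE Y\cE\T)=\cA Y\cE\T+\cE Y\cA\T+\Xi ,
\end{equation}
that is, $\tr(\cL_\partial(P)Y)=-\tr(P\Xi)$ for all $P$. The same holds for $Y\rd$ with the reduced pair and $\pi_0\Xi\pi_0\T$. Substituting $\partial$ for $\sigma$ in Lemma~\ref{lem:goh}\,a) yields
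\begin{equation}\label{eq:time}
 \partial J=\tr(M\rd(\partial)Y\rd)+\tr(\Pg(\partial)\Xi).
\end{equation}
In the same way, every real or complex trajectory satisfies
\begin{equation}\label{eq:timedet}
 y^*My=\tr\big(M\rd(\partial)\,\pi yy^*\pi\T\big).
\end{equation}

We now construct $P\av$, still assuming \eqref{eq:P}. Put
\[
 \Phi(\zeta,\eta)=Z(\zeta)\T MZ(\eta).
\]
Then $\Phi(-\eta,\eta)$ is the Popov function in polynomial form, and $\Phi(\bar\lambda,\lambda)>0$ on $\C^+$. The \emph{order} of a nonzero $g\in\R[\eta]^m$ is the largest $k$ such that $(\zeta+\eta)^k$ divides $g(\zeta)\T\Phi(\zeta,\eta)g(\eta)$. It is finite by \eqref{eq:P}. Order $k$ means that the running cost is a $k$-th total derivative along the trajectories $Z(\partial)g(\partial)\varphi$.

\begin{lemma}\label{lem:orders}
Assume \eqref{eq:P}. Then $Z$ can be chosen such that the following holds, where $k_j$ is the order of the $j$-th unit vector and $\nu_{jl}=\lceil(k_j+k_l)/2\rceil$.
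\begin{enumerate}[a)]
\item $\Phi_{jl}(\zeta,\eta)=(\zeta+\eta)^{\nu_{jl}}\Phi^\circ_{jl}(\zeta,\eta)$ with polynomials $\Phi^\circ_{jl}$.
\item Let $\Psi_{jl}(\eta)=\Phi^\circ_{jl}(-\eta,\eta)$ if $k_j+k_l$ is even and $\Psi_{jl}=0$ otherwise. Let $\Delta_r=\diag(r^{k_j/2})$. Then for $1<\rho\le\infty$, the matrix
\[
 \Phi_\rho(\eta)=\int_{1/\rho}^{\rho}\e^{-r}\Delta_r\Psi(\eta)\Delta_r\dd r
\]
satisfies the assumptions of {\rm(F3)}.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\lambda=\sigma/2+\ii\omega$. A polynomial $p(\zeta,\eta)$ is divisible by $(\zeta+\eta)^k$ if and only if $p(\bar\lambda,\lambda)=O(\sigma^k)$ as $\sigma\downarrow0$ for every real $\omega$. Let $\cM_k$ consist of $0$ and all $g$ of order at least $k$. By the triangle inequality for the positive forms $\Phi(\bar\lambda,\lambda)$, it is a submodule of $\R[\eta]^m$. Multiplication by a nonzero scalar polynomial does not change the order. So each $\cM_k/\cM_{k+1}$ is torsion free, and hence free. The chain $\cM_0\supseteq\cM_1\supseteq\cdots$ therefore becomes constant once its rank does, and it ends in $0$ because all orders are finite.

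Thus there is a basis of $\R[\eta]^m$ that contains a basis of each $\cM_k$. After multiplying $Z$ by a unimodular matrix, it is the standard basis. Now a) follows from $|\Phi_{jl}|^2\le\Phi_{jj}\Phi_{ll}$ at the points $(\bar\lambda,\lambda)$.

By a), $\Psi(\ii\omega)=\lim_{\sigma\downarrow0}\Delta_\sigma^{-1}\Phi(\bar\lambda,\lambda)\Delta_\sigma^{-1}\ge0$. The diagonal block of $\Psi$ with indices $\{j:k_j=k\}$ is nonsingular over $\R(\eta)$. Otherwise a nonzero polynomial vector supported on these indices would lie in $\cM_{k+1}$. Choose $\omega$ such that all these blocks are invertible at $\ii\omega$. If $\Phi_\rho(\ii\omega)v=0$, then $\Psi(\ii\omega)\Delta_rv=0$ for all $r$ in an interval. Comparing powers of $r$ shows that $\Psi(\ii\omega)$ annihilates each block component of $v$. Hence $v=0$.
\end{proof}

The central object is the \emph{averaged Popov function} $\Phi\av=\Phi_\infty$. Its entries are
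\begin{equation}\label{eq:Phia}
 \Phi\av_{jl}(\eta)=\nu_{jl}!\;\Psi_{jl}(\eta).
\end{equation}
Let $F$ be its spectral factor, and let $\Pi=\lim_{r\downarrow0}\Delta_r$ be the projector onto the components of order zero. Fix a linear map $\cX\ni\xi\mapsto\ell_\xi\in C_c^\infty(-1,1)$ such that $y_\xi=Z(\partial)\ell_\xi$ satisfies $\cE y_\xi(0)=\xi$, and put
\[
 c_\sigma(\xi)=\int_{-1}^0\e^{-\sigma t}y_\xi\T My_\xi\dd t .
\]

\begin{lemma}\label{lem:Pa}
Assume \eqref{eq:P}. There is a unique symmetric $P\av$ on $\cX$ with
\begin{equation}\label{eq:Pa}
 (\zeta+\eta)(\cE Z(\zeta))\T P\av\cE Z(\eta)=\Pi F(\zeta)\T F(\eta)\Pi-\Phi(\zeta,\eta).
\end{equation}
It satisfies $\cK_0(P\av)\ge0$ and
\begin{equation}\label{eq:past}
 \xi\T P\av\xi+c_0(\xi)=\int_{-1}^0\|F(\partial)\Pi\ell_\xi\|^2\dd t .
\end{equation}
Moreover, for $\xi\in\cX$ and $\delta>0$ there is an $f\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:f}
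 f=\Pi\ell_\xi\ \text{ on }(-\infty,0],\qquad\int_0^\infty\|F(\partial)f\|^2\dd t\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
The first part is the usual passage from a dissipation rate to a storage function \citep{WT98}. We have $\Pi\Phi\av(\eta)\Pi=\Phi(-\eta,\eta)$. By Plancherel's theorem, $\int_\R(\|F(\partial)\Pi\ell\|^2-y\T My)\dd t=0$ for every compactly supported trajectory $y=Z(\partial)\ell$. If two such trajectories have the same $\xi=\cE y(0)$, then the past of one can be joined to the future of the other. So the integral over $(-\infty,0)$ depends only on $\xi$, and it defines a quadratic form $\xi\T P\av\xi$. This gives \eqref{eq:past}. Shifting time and differentiating, we find
\begin{equation}\label{eq:diss}
 y\T\cK_0(P\av)y=\|F(\partial)\Pi\ell\|^2\qquad\text{for all smooth $\ell$ and }y=Z(\partial)\ell .
\end{equation}
This is \eqref{eq:Pa}. Uniqueness and $\cK_0(P\av)\ge0$ follow from (F1).

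For \eqref{eq:f} it suffices to show that $F(\partial)C_c^\infty(0,\infty)$ is dense in $L^2(0,\infty)$. A function $g$ orthogonal to this space solves $F(-\partial)\T g=0$. So it is an exponential polynomial whose exponents $\mu$ satisfy $\det F(-\mu)=0$, and therefore $\re\mu\ge0$. Since $g\in L^2$, it vanishes.
\end{proof}

If the original problem has cost-free modes, then $P\av$ denotes the pullback to $\cX$ of the form obtained after their removal. It again satisfies $\cK_0(P\av)\ge0$.

\section{The optimal control problem}

\subsection{Feasibility of the problem}

The Wiener process allows the controller to superpose trajectories without creating cross terms.

\begin{lemma}\label{lem:random}
Let $y_1,\dots,y_k$ be smooth real or complex trajectories on $[t_0,\infty)$ such that $\frac1T\sum_j\int_{t_0}^Ty_j^*My_j\dd t\to-\infty$. Then for every $\xi_0$ there is a solution $z$ with $J_T(z)/T\to-\infty$. It is of exponential order if the $y_j$ are.
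\end{lemma}

\begin{proof}
By taking real and imaginary parts, we may assume that the $y_j$ are real. By cutting off $Z^-(\partial)y_j$, we may assume that they are defined on $\R$ and vanish for $t\le1$. Let $z^0$ be the solution generated by a stabilizing feedback for $(A_1,B_1)$, so $J_T(z^0)=O(T)$. Let $\theta_1,\dots,\theta_k$ be orthonormal, centered functions of $|w_1(1)|$. Each $z^0(t)$ is a linear function of $\xi_0$ plus a Wiener integral. The first term is independent of $\theta_j$, and the second is odd under $w\mapsto-w$. Hence $\bE[\theta_jz^0(t)]=0$. So $z=z^0+\sum_j\theta_jy_j$ is a solution with $J_T(z)=J_T(z^0)+\sum_j\int_0^Ty_j\T My_j\dd t$.
\end{proof}

\begin{theorem}\label{thm:feas}
Assume \eqref{eq:A}. Then the following statements are equivalent.
\begin{enumerate}[a)]
\item The time-average problem over solutions of exponential order is feasible.
\item Condition \eqref{eq:K} holds.
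\item After removal of the cost-free modes, \eqref{eq:P} and \eqref{eq:L} hold.
\end{enumerate}
If they fail, then $W\av(\xi_0)=-\infty$ for every $\xi_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:free} we may assume that there are no cost-free modes.

c) $\Rightarrow$ b). By Lemma~\ref{lem:goh}\,a), b) and \eqref{eq:orth}, the strict part of (F2) applies to the reduced pair with the weight $M\rd(\sigma)$. So
\begin{equation}\label{eq:strict}
 \text{for each $\sigma>0$ there is a $P\rd$ with }M\rd(\sigma)+\cL_{\mathrm r,\sigma}(P\rd)>0 .
\end{equation}
Then $P_\sigma=\Pg(\sigma)+\pi_0\T P\rd\pi_0$ satisfies \eqref{eq:K} with the null space $\ker\pi$.

b) $\Rightarrow$ c). By \eqref{eq:orth}, $M\ge0$ on $\cZ_\lambda$ for $\lambda\in\C^+$. If $z_0\in\cZ_\lambda$ and $z_0^*Mz_0=0$, then $z_0$ lies in the common null space. Again by \eqref{eq:orth}, $z_0^*M$ vanishes on $\cZ_{\sigma-\bar\lambda}$ for all $\sigma>0$. By (F1), $Mz_0=0$, and so $z_0=0$. This proves \eqref{eq:P}.

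Now write $\cK_\sigma(P_\sigma)=\pi\T H_\sigma\pi$ as in \eqref{eq:H}. If $v\in\ker\cE\rd$ and $v\T M\rd(\sigma)v=0$ for one $\sigma>0$, then $v\in\ker H_\sigma$. This kernel does not depend on $\sigma$, so $v=0$ by Lemma~\ref{lem:goh}\,d). This proves \eqref{eq:L}.

a) $\Rightarrow$ c). Suppose that c) fails. By Lemma~\ref{lem:random}, it suffices to find a smooth trajectory $y$ of exponential order with $y^*My\to-\infty$. There are three cases.

First, let $z_0^*Mz_0<0$ for some $z_0\in\cZ_\lambda$ with $\lambda\in\C^+$. Then take $y=\e^{\lambda t}z_0$.

Second, let $z_0^*Mz_0=0$ for some such $z_0\ne0$, and put $\sigma_0=2\re\lambda$. Since $Mz_0\neq0$, (F1) provides $\delta\in(0,\sigma_0)$ and $z_1\in\cZ_{\lambda-\delta}$ with $z_0^*Mz_1=-1$. For $y=\e^{\lambda t}(z_0+\e^{-\delta t}z_1)$ we get
\[
 y^*My=-2\e^{(\sigma_0-\delta)t}+O(\e^{(\sigma_0-2\delta)t}).
\]

Third, let \eqref{eq:P} hold and \eqref{eq:L} fail. Then for some $v\in\ker\cE\rd$, the polynomial $\gamma(\sigma)=v\T M\rd(\sigma)v$ is nonnegative on $(0,\infty)$, is not identically zero, and has a root $\sigma_0>0$. Choose $\delta\in(0,\sigma_0)$ with $\gamma(\sigma_0-\delta)>0$.

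There is a polynomial vector in $\ker(\lambda\cE\rd-\cA\rd)$ with leading term $\lambda^dv$. Indeed, in standard coordinates $(A_1,B_1)$ of the reduced pair, where $v=(0,v_2)$, take $\det(\lambda I-A_1)\,((\lambda I-A_1)^{-1}B_1v_2,v_2)$. By (F1) it equals $\pi Zg$ for a polynomial vector $g$. Put $\kappa=2\delta$ and
\[
 y=Z(\partial)g(\partial)\Big[\e^{\sigma_0t/2}(1-\e^{-\delta t})\,(\ii\kappa\e^{\kappa t})^{-d}\exp(\ii\e^{\kappa t})\Big].
\]
This trajectory is of exponential order, and
\[
 \pi y=\exp(\ii\e^{\kappa t})\big(\e^{\sigma_0t/2}(1-\e^{-\delta t})v+r(t)\big),
\]
where $r$ is a finite linear combination of functions $\e^{ct}$ with real $c\le\sigma_0/2-\kappa$. The oscillating factor cancels in \eqref{eq:timedet}. As $\gamma(\sigma_0)=0$, we obtain
\[
 y^*My=-2\gamma(\sigma_0-\delta)\e^{(\sigma_0-\delta)t}+O(\e^{(\sigma_0-2\delta)t}).
\]

The remaining implication c) $\Rightarrow$ a) is contained in Theorem~\ref{thm:value} below, whose proof uses only c).
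\end{proof}

Suppose that $\cK_0(P)\ge0$ for some $P\le0$. Then $\cK_\sigma(P)=\cK_0(P)-\sigma\cE\T P\cE$ is a sum of two semidefinite terms, so \eqref{eq:K} holds with $P_\sigma=P$. Thus \eqref{eq:K} includes the classical assumption of \citet{Tre89}. The next example shows that the requirement on the null spaces cannot be dropped.

\begin{example}
In both problems below, all KYP inequalities with $\sigma\ge0$ are solvable by (F2), but $W\av=-\infty$ for every $N$.
\begin{enumerate}[a)]
\item Take the double integrator $\ddot\ell=u$ with running cost $u^2-2\dot\ell^2+\ell^2$. There are no cost-free modes, and $\Phi(\bar\lambda,\lambda)=(|\lambda|^2-1)^2$. So \eqref{eq:P} fails.
\item Take the triple integrator $\dddot\ell=u$ with running cost $\ell^2+(\partial-1)^2(\dot\ell^2)$. Here $\Phi(\bar\lambda,\lambda)=1+(2\re\lambda-1)^2|\lambda|^2\ge1$. But $M\rd(\sigma)=\diag(1,(\sigma-1)^2)$ in the variables $(\ell,\dot\ell)$, so \eqref{eq:L} fails.
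\end{enumerate}
\end{example}

\subsection{The optimal cost}

\begin{theorem}\label{thm:value}
Assume \eqref{eq:A} and condition c) of Theorem~\ref{thm:feas}. Let $P\av$ be given by \eqref{eq:Phia} and \eqref{eq:Pa}.
\begin{enumerate}[i)]
\item For every $\xi_0$ we have $W\av(\xi_0)=\tr(P\av NN\T)$.
\item If there are no cost-free modes, then for every $\xi\in\cX$
\[
 \xi\T P\av\xi=\lim_{\varepsilon\downarrow0}\ \inf_y\int_0^\infty\frac{y(t)\T My(t)}{1+\varepsilon t}\dd t ,
\]
where $y$ ranges over the trajectories on $[0,\infty)$ with bounded support and $\cE y(0)=\xi$.
\end{enumerate}
\end{theorem}

Since $N$ is arbitrary in i), $P\av$ does not depend on the choices made in Section~\ref{sec:structure}. By Lemma~\ref{lem:free}, we may assume for the proof that there are no cost-free modes and that \eqref{eq:P} and \eqref{eq:L} hold. We need two lemmas. The first says that if the cost of a solution grows at most linearly, then its reduced part cannot have a finite positive exponential growth rate.

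\begin{lemma}\label{lem:growth}
Let $z$ be a solution such that $\pi z$ is of exponential order and $J_t(z)\le C(1+t)$. Then the Laplace integrals $\widehat{Y}\rd(\sigma)$ and $\widehat J(\sigma)$ converge absolutely for all $\sigma>0$, and
\begin{equation}\label{eq:laplace}
 \sigma\widehat J(\sigma)=\tr\big(M\rd(\sigma)\widehat{Y}\rd(\sigma)\big)+\tr\big(\Pg(\sigma)(X_0+\sigma^{-1}NN\T)\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $g(t)=C(1+t)-J(t)\ge0$ for $t\ge0$, and let $G=\diag(Y\rd,g)\ge0$. By \eqref{eq:time}, some iterated integral of $g$ is exponentially bounded. So by Tonelli's theorem $\widehat G(\sigma)$ converges for large $\sigma$. Wherever it converges with $\sigma>0$, \eqref{eq:time} gives \eqref{eq:laplace}. Suppose that the abscissa of convergence $\sigma_0$ of $\widehat G$ is positive.

Take $P\rd$ from \eqref{eq:strict} at $\sigma_0$ and put $H(\sigma)=\diag(M\rd(\sigma)+\cL_{\mathrm r,\sigma}(P\rd),\sigma)$. This is a polynomial matrix, say of degree $d$, with $H(\sigma_0)>0$. By \eqref{eq:laplace} and the reduced version of \eqref{eq:mom},
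\[
 \tr\big(H(\sigma)\widehat G(\sigma)\big)=q(\sigma)\qquad\text{for }\sigma>\sigma_0,
\]
where $q$ is a polynomial plus a multiple of $1/\sigma$. For $\sigma_1>\sigma_0$ and small $h$ we have
\[
 \widehat G(\sigma_1-h)=\sum_{k\ge0}G_kh^k,\qquad G_k=\int_0^\infty\frac{t^k}{k!}\e^{-\sigma_1t}G(t)\dd t\ge0 .
\]
Let $a_k=\tr G_k$, and $a_k=0$ for $k<0$. For $\sigma_1$ near $\sigma_0$, the matrix $H(\sigma_1)$ is uniformly positive definite. Comparing the coefficients of $h^k$ therefore gives
\[
 a_k\le C\,(C^k+a_{k-1}+\dots+a_{k-d})
\]
with $C$ independent of $k$ and $\sigma_1$. Hence $a_k\le\Gamma^{k+1}$ with $\Gamma$ independent of $\sigma_1$. By monotone convergence, $\widehat G$ converges at $\sigma_1-1/(2\Gamma)$. For $\sigma_1$ close to $\sigma_0$ this is a contradiction.
\end{proof}

Call a function $g$ \emph{subexponential} if it vanishes for $t<-1$ and $\e^{-\sigma t/2}g\in L^2$ for all $\sigma>0$. A \emph{continuation} of $\ell_\xi$ is a finite sum $\ell$ of distributional derivatives of subexponential functions that agrees with $\ell_\xi$ on $(-\infty,0)$. For such an $\ell$ put
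\[
 \|\ell\|_\sigma^2=\frac1{2\pi}\int_\R\widehat\ell(\lambda)^*\Phi(\bar\lambda,\lambda)\widehat\ell(\lambda)\dd\omega\in[0,\infty],\qquad\lambda=\frac\sigma2+\ii\omega .
\]
The second lemma estimates the cost of using \emph{one} continuation for a whole range of discount rates.

\begin{lemma}\label{lem:key}
For $\xi\in\cX$ and $1<\rho<\infty$ let
\[
 V_\rho(\xi)=\liminf_{\varepsilon\downarrow0}\ \inf_\ell\int_{1/\rho}^\rho\e^{-r}\|\ell\|_{\varepsilon r}^2\dd r,
\]
where $\ell$ ranges over the continuations of $\ell_\xi$. Then $\sup_\rho V_\rho(\xi)\ge\xi\T P\av\xi+c_0(\xi)$.
\end{lemma}

\begin{proof}
For $r\in[1/\rho,\rho]$ let $G_{\varepsilon,r}$ be the spectral factor of
\[
 \Delta_\varepsilon^{-1}\,\Phi\big(\tfrac{\varepsilon r}2-\eta,\tfrac{\varepsilon r}2+\eta\big)\,\Delta_\varepsilon^{-1}.
\]
By Lemma~\ref{lem:orders}\,a), this polynomial matrix tends to $\Delta_r\Psi(\eta)\Delta_r$ as $\varepsilon\downarrow0$, uniformly in $r$. In particular, the $G_{\varepsilon,r}$ have bounded degrees and coefficients.

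Let $\ell$ be a continuation, and put $f=\Delta_\varepsilon\ell$ and $\tau=\varepsilon(\rho-r)/2$. Since $f$ is supported in $[-1,\infty)$, we can pass to the common discount rate $\varepsilon\rho$. Whenever $\|\ell\|_{\varepsilon r}$ is finite, Plancherel's theorem gives
\begin{align*}
 \|\ell\|_{\varepsilon r}^2&=\int_\R\e^{-\varepsilon rt}\big\|G_{\varepsilon,r}(\partial-\tfrac{\varepsilon r}2)f\big\|^2\dd t
 \ \ge\ \e^{-\varepsilon\rho}\int_\R\e^{-\varepsilon\rho t}\big\|G_{\varepsilon,r}(\partial-\tfrac{\varepsilon r}2)f\big\|^2\dd t\\
 &=\frac{\e^{-\varepsilon\rho}}{2\pi}\int_\R\big\|G_{\varepsilon,r}(\tau+\ii\omega)\widehat f(\tfrac{\varepsilon\rho}2+\ii\omega)\big\|^2\dd\omega .
\end{align*}
Now consider
\[
 \Theta_\varepsilon(\eta)=\int_{1/\rho}^\rho\e^{-r}G_{\varepsilon,r}(\tau-\eta)\T G_{\varepsilon,r}(\tau+\eta)\dd r .
\]
The integrand is continuous in $r$ by the remark after (F3). The matrix $\Theta_\varepsilon$ is positive semidefinite on $\ii\R$ and tends to $\Phi_\rho$. By Lemma~\ref{lem:orders}\,b), it has a spectral factor $F_\varepsilon$ for small $\varepsilon$. We integrate the previous estimate over $r$, return to the time domain, and keep only negative times. This gives
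\[
 \int_{1/\rho}^\rho\e^{-r}\|\ell\|_{\varepsilon r}^2\dd r\ \ge\ \e^{-\varepsilon\rho}\int_{-1}^0\e^{-\varepsilon\rho t}\big\|F_\varepsilon(\partial-\tfrac{\varepsilon\rho}2)\Delta_\varepsilon\ell_\xi\big\|^2\dd t .
\]
The right-hand side does not depend on $\ell$. By continuity of spectral factors, it tends to $\int_{-1}^0\|F^{(\rho)}(\partial)\Pi\ell_\xi\|^2\dd t$, where $F^{(\rho)}$ is the spectral factor of $\Phi_\rho$. Finally, $\Phi_\rho\to\Phi\av$ as $\rho\to\infty$. The same continuity and \eqref{eq:past} prove the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $N_1,\dots,N_{n_w}$ be the columns of $N$.

\emph{Step 1: Discounted cost of a reduced trajectory.} Let $h$ be a subexponential trajectory of the reduced pair on $[0,\infty)$ with $\cE\rd h(0)=\pi_0\xi$. Extend it by $\pi y_\xi$ to negative times. By (F1), the result is $\pi Z(\partial)\ell$ for a continuation $\ell$ of $\ell_\xi$. By Plancherel's theorem, Lemma~\ref{lem:goh}\,a) and \eqref{eq:orth}, we have $\int_\R\e^{-\sigma t}h\T M\rd(\sigma)h\dd t=\|\ell\|_\sigma^2$. By Lemma~\ref{lem:goh}\,a), the negative times contribute $c_\sigma(\xi)+\xi\T\Pg(\sigma)\xi$. Hence
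\begin{equation}\label{eq:step1}
 \xi\T\Pg(\sigma)\xi+\int_0^\infty\e^{-\sigma t}h\T M\rd(\sigma)h\dd t=\|\ell\|_\sigma^2-c_\sigma(\xi)\qquad\forall\,\sigma>0 .
\end{equation}

\emph{Step 2: Lower bound in i).} Let $z$ be a solution such that $\pi z$ is of exponential order, and let $J\av(z)<a<\infty$. Then $J_t(z)\le at+C$, so Lemma~\ref{lem:growth} applies and $\sigma\widehat J(\sigma)\le a/\sigma+C$.

Project $\pi z(t)$ orthogonally in $L^2(\Omega)$ onto the Wiener integrals with deterministic integrands. As $z$ is adapted, this gives
\[
 \pi z(t)=\sum_i\int_0^th_{i,s}(t-s)\dd w_i(s)+z^\perp(t)
\]
with jointly measurable deterministic kernels. Apply the projection to the integrated reduced equation and use Lemma~\ref{lem:growth}. It follows that for almost every $s$, the function $h_{i,s}$ is a subexponential reduced trajectory starting at $\pi_0N_i$. Likewise, $z^\perp$ is almost surely such a trajectory starting at $\pi_0\xi_0$.

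Let $\ell_{i,s}$ be the continuation of $\ell_{N_i}$ that belongs to $h_{i,s}$. The summands above are uncorrelated. So \eqref{eq:laplace}, It\^o's isometry and \eqref{eq:step1} give
\[
 \sigma\widehat J(\sigma)\ \ge\ \sum_i\int_0^\infty\e^{-\sigma s}\big(\|\ell_{i,s}\|_\sigma^2-c_\sigma(N_i)\big)\dd s-\bE\,c_\sigma(\xi_0).
\]
Since $c_\sigma=c_0+O(\sigma)$, we get for $0<\sigma\le1$ that
\[
 \sum_i\int_0^\infty\e^{-\sigma s}\|\ell_{i,s}\|_\sigma^2\dd s\ \le\ \frac1\sigma\Big(a+\sum_ic_0(N_i)\Big)+C .
\]
We integrate over $\sigma\in[\delta,1]$, substitute $\sigma=r/s$, and discard part of the nonnegative integrand. For small $\delta$ this yields
\[
 \sum_i\int_\rho^{1/(\rho\delta)}\bigg(\int_{1/\rho}^\rho\e^{-r}\|\ell_{i,s}\|_{r/s}^2\dd r\bigg)\frac{\mathrm ds}s\ \le\ \Big(a+\sum_ic_0(N_i)\Big)\log\frac1\delta+C .
\]
Dividing by $\log(1/\delta)$ and letting $\delta\downarrow0$ gives $\sum_iV_\rho(N_i)\le a+\sum_ic_0(N_i)$. Since $V_\rho$ increases with $\rho$, Lemma~\ref{lem:key} shows that $a\ge\tr(P\av NN\T)$.

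\emph{Step 3: Upper bound in i).} Let $\delta>0$. For each $\xi=N_i$ choose $f$ as in \eqref{eq:f} and put
\begin{equation}\label{eq:ls}
 \ell_s=\Delta_sf+(I-\Pi)\ell_\xi,\qquad y_{i,s}=Z(\partial)\ell_s\qquad(s>0).
\end{equation}
So in the response to the noise at time $s$, a component of order $k$ is amplified by $s^{k/2}$. On $(-\infty,0]$ we have $\ell_s=\ell_\xi$, and thus $\cE y_{i,s}(0)=N_i$. By the stochastic Fubini theorem,
\begin{equation}\label{eq:policy}
 z(t)=y_{\xi_0}(t)+\sum_i\int_0^ty_{i,s}(t-s)\dd w_i(s)
\end{equation}
is a solution. Its second moments grow polynomially. For large $t$, the $i$-th summand contributes
\begin{equation}\label{eq:rate}
 \int_{-1}^{t}y_{i,t-\tau}(\tau)\T My_{i,t-\tau}(\tau)\dd\tau-c_0(N_i)
\end{equation}
to $\bE[z(t)\T Mz(t)]$.

Let $Z_j$ be the $j$-th column of $Z$. By Lemma~\ref{lem:orders}\,a), for scalar $\varphi,\psi\in C_c^\infty(\R)$ there is a $b\in C_c^\infty(\R)$ with
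\[
 (Z_j(\partial)\varphi)\T MZ_l(\partial)\psi=\partial^{\nu_{jl}}b,\qquad
 \int_\R b\dd\tau=\frac1{2\pi}\int_\R\overline{\widehat\varphi(\ii\omega)}\,\Phi^\circ_{jl}(-\ii\omega,\ii\omega)\,\widehat\psi(\ii\omega)\dd\omega .
\]
Expanding \eqref{eq:ls} bilinearly, we see that the integral in \eqref{eq:rate} is a finite sum of terms
\begin{equation}\label{eq:parts}
 \int(t-\tau)^p\,\partial^\nu b(\tau)\dd\tau=p(p-1)\cdots(p-\nu+1)\int(t-\tau)^{p-\nu}b(\tau)\dd\tau
\end{equation}
with $\nu=\nu_{jl}$ and $p\le(k_j+k_l)/2\le\nu$. Such a term tends to zero if $p<\nu$, and it equals $\nu!\int b$ if $p=\nu$. The latter happens exactly when both factors come from $\Delta_sf$ and $k_j+k_l$ is even. By \eqref{eq:Phia}, the expression \eqref{eq:rate} therefore converges to
\[
 \frac1{2\pi}\int_\R\widehat f(\ii\omega)^*\Phi\av(\ii\omega)\widehat f(\ii\omega)\dd\omega-c_0(N_i)=N_i\T P\av N_i+\int_0^\infty\|F(\partial)f\|^2\dd t ,
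\]
where we used \eqref{eq:past}. So $J_T(z)/T$ has a limit that is at most $\tr(P\av NN\T)+n_w\delta$. This proves i).

\emph{Step 4: Proof of ii).} Extend $y$ by $y_\xi$ to negative times and write $y=Z(\partial)\ell$. For $\varepsilon<1$ we have
\[
 \int_{-1}^\infty\frac{y\T My}{1+\varepsilon t}\dd t=\int_0^\infty\e^{-r}\|\ell\|_{\varepsilon r}^2\dd r ,
\]
and the integral over $(-1,0)$ tends to $c_0(\xi)$. So Lemma~\ref{lem:key} gives the lower bound. For the upper bound, take $\ell=\ell_{1/\varepsilon}$ from \eqref{eq:ls}. The terms \eqref{eq:parts} are then replaced by
\[
 \varepsilon^{-p}\int\frac{\partial^\nu b}{1+\varepsilon t}\dd t=\nu!\,\varepsilon^{\nu-p}\int\frac{b}{(1+\varepsilon t)^{\nu+1}}\dd t ,
\]
and these have the same limits.
\end{proof}

Recall that the maximal solution $P_+$ of $\cK_0(P)\ge0$ belongs to the stabilizing solution of the Lur'e equation \citep{RRV15,RV19}. The formula suggested by the discounted theory is correct in the following cases.

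\begin{corollary}\label{cor:lure}
Assume \eqref{eq:A}. Suppose that the problem is feasible and has no cost-free modes, and that no order $k_j$ is both positive and even. Then $P\av=P_+$. The condition on the orders holds if the Popov function is nonsingular, in particular if $M>0$ on $\ker\cE$. It also holds if $\cK_0(P)\ge0$ for some $P\le0$.
\end{corollary}

\begin{proof}
Here $\Phi\av$ commutes with $\Pi$, so $F$ can be chosen to commute with $\Pi$. Take $f$ from \eqref{eq:f} and $y=Z(\partial)(\Pi f+(I-\Pi)\ell_\xi)$. By \eqref{eq:diss}, every solution of $\cK_0(P)\ge0$ satisfies
\[
 \xi\T P\xi\le\int_0^\infty y\T My\dd t\le\xi\T P\av\xi+\delta .
\]
So $P\av$ is maximal.

If the Popov function is nonsingular, then all $k_j$ vanish. Finally, let $\cK_0(P)\ge0$ with $P\le0$. For $z=Z(\lambda)g(\lambda)$ we have
\[
 z^*Mz=\|\cK_0(P)^{1/2}z\|^2+2\re\lambda\,\|(-P)^{1/2}\cE z\|^2 .
\]
If $g\neq0$ had order at least two, then both polynomial vectors on the right would vanish on $\ii\R$, and hence identically. This contradicts \eqref{eq:P}.
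\end{proof}

\begin{example}\label{ex:main}
Consider
\[
 \mathrm dx_1=u_1\dd t+\mathrm dw,\qquad\mathrm dx_2=x_3\dd t,\qquad\mathrm dx_3=u_2\dd t,\qquad x(0)=0,
\]
with the running cost $x_1^2+u_1^2+2(u_1x_2+x_1x_3)+2(x_3^2+x_2u_2)$. With $\ell=(x_1,x_2)$ we get
\[
 \Phi(\zeta,\eta)=\begin{bmatrix}1+\zeta\eta&\zeta+\eta\\\zeta+\eta&(\zeta+\eta)^2\end{bmatrix},
\]
so \eqref{eq:P} holds. Lemma~\ref{lem:goh} gives $x\T\Pg(\sigma)x=-2x_1x_2-2x_2x_3-\sigma x_2^2$. The reduced state is $x_1$, the reduced inputs are $u_1$ and $x_2$, and the reduced weight is $u_1^2+(x_1+\sigma x_2)^2$. So \eqref{eq:L} holds. The orders are $k_1=0$ and $k_2=2$, and
\[
 \Phi\av(\eta)=\begin{bmatrix}1-\eta^2&1\\1&2\end{bmatrix},\qquad
 F(\eta)=\begin{bmatrix}\eta+1/\sqrt2&0\\1/\sqrt2&\sqrt2\end{bmatrix}.
\]
Hence $x\T P\av x=x_1^2/\sqrt2-2x_1x_2-2x_2x_3$, and the optimal average cost is $1/\sqrt2$.

The stabilizing solution of the Lur'e equation is $x\T P_+x=x_1^2-2x_1x_2-2x_2x_3$, with KYP form $(x_1+u_1)^2$. It gives the value $1$. Thus no solution that is bounded in mean square comes close to the optimum. The matrix $P\av$ does not solve the Lur'e equation at all, since $\cK_0(P\av)$ has rank two and the Popov function has rank one.

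For $\sigma>0$, the solutions of $\cK_\sigma(P)\ge0$ are $\Pg(\sigma)+\diag(p,0,0)$ with $-\sigma\le p\le0$. So by \citet[Theorem~2]{MPV20}, the discounted optimal cost is $0$ for every discount rate.
\end{example}

\subsection{Existence of optimal controls}

A singular discounted problem may have no optimal control. This cannot happen for the time-average problem.

\begin{theorem}\label{thm:exist}
Assume \eqref{eq:A} and let the problem be feasible. Then for every $\xi_0$ there is a solution $z$ with $\lim_{T\to\infty}J_T(z)/T=W\av(\xi_0)$. It is linear in $(\xi_0,w)$ and of exponential order.
\end{theorem}

\begin{proof}
Again we may assume that there are no cost-free modes. For each $\xi=N_i$ choose $f^{(j)}$ as in \eqref{eq:f} with $\delta=1/j$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. For numbers $3=s_0<s_1<s_2<\cdots$ to be chosen, put $\chi_j(s)=\chi(\log s/\log s_j)$. We use \eqref{eq:ls} and \eqref{eq:policy} with $f$ replaced by
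\[
 f_s=f^{(1)}+\sum_{j\ge1}\chi_j(s)\big(f^{(j+1)}-f^{(j)}\big).
\]
Choose $s_j$ so large that $[-1,s_j-s_{j-1}^2]$ contains $[-1,1]$ and the supports of $f^{(1)},\dots,f^{(j+1)}$. Then for $t\in[s_j,s_{j+1}]$, we can evaluate \eqref{eq:rate} with $f_s=(1-\chi_j(s))f^{(j)}+\chi_j(s)f^{(j+1)}$.

In \eqref{eq:parts}, the function $s^p$ is now replaced by $s^p\alpha(s)$, where $\alpha$ is a product of at most two factors $\chi_j$ or $1-\chi_j$. For $k\ge1$ we have $|s^k\alpha^{(k)}(s)|\le C_k/\log s_j$. So if $s_j$ is large enough, \eqref{eq:rate} differs by at most $1/j$ from
\[
 N_i\T P\av N_i+\int_0^\infty\|(F(\partial)f_t)(\tau)\|^2\dd\tau
\]
for all these $t$. By convexity, the last integral is at most $1/j$. Hence $\bE[z(t)\T Mz(t)]\to\tr(P\av NN\T)$. If $s_j$ also exceeds the finitely many relevant $C^k$ norms of $f^{(j)}$ and $f^{(j+1)}$, then the second moments of $z$ grow polynomially.
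\end{proof}

For $m\ge1$ the optimal control is not unique, since $J\av$ ignores changes on bounded intervals.

\subsection{Solutions of arbitrary growth}

Let $W^\infty(\xi_0)$ be the infimum of $J\av$ over all solutions of \eqref{eq:sys}.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:A}. Then $W^\infty(\xi_0)=W\av(\xi_0)$ or $W^\infty(\xi_0)=-\infty$. The first equality holds if $M>0$ on $\ker\cE$, and also if $\cK_0(P)\ge0$ for some $P\le0$.
\end{theorem}

\begin{proof}
For the first claim, we may assume that the problem is feasible and has no cost-free modes. Let $z$ be a solution with $J\av(z)<W\av(\xi_0)$. By Step~2 above, $\pi z$ is not of exponential order. We deduce that $W^\infty(\xi_0)=-\infty$.

Let $\mathcal S$ be the space of all $c\in\cV\rd$ for which $c\T\pi z$ is of exponential order. There is a nonzero $v\in\mathcal S^\perp\cap\ker\cE\rd$. Otherwise $\pi z$ would be a linear function of $\cE\rd\pi z$ and of processes of exponential order. By the reduced equation, it would then be of exponential order itself.

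Choose a smooth $\phi\ge0$ with $\phi=0$ for $t\le0$, $\phi(t)=\e^t$ for $t\ge1$, and $\int_0^1\phi\dd t=\e$. Then $(\phi*\Xi)(t)=\e^t(X_0+NN\T)$ for $t\ge1$. By (F1), there are finitely many smooth, compactly supported reduced trajectories $h_j$ whose values on $t<0$ span $\cV\rd$ and for which
\[
 \sum_j\cE\rd h_j(0)(\cE\rd h_j(0))\T=\pi_0(X_0+NN\T)\pi_0\T .
\]
The matrix $Y_1=\sum_j\int_{-\infty}^0\e^{-t}h_jh_j\T\dd t$ is positive definite and satisfies
\[
 \cA\rd Y_1\cE\rd\T+\cE\rd Y_1\cA\rd\T-\cE\rd Y_1\cE\rd\T=\pi_0(X_0+NN\T)\pi_0\T .
\]
Therefore, for every $K>0$, the smooth function
\[
 G=\phi*Y\rd+\e^t(Y_1-Kvv\T)
\]
satisfies the reduced equation \eqref{eq:mom} with $\Xi=0$ for $t>1$. By \eqref{eq:time} and $\phi*J\le C\e^t$,
\[
 \int_1^T\tr(M\rd(\partial)G)\dd t\le\big(C-K\,v\T M\rd(1)v\big)\e^T+O(1)
\]
with $C$ independent of $K$. Using \eqref{eq:L}, we fix $K$ such that the bracket is negative.

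Next, $G(t)>0$ for all $t$ beyond some $t_0>1$. To see this, note that $(\phi*Y\rd)(t)\ge\e^t\int_0^{t-1}\e^{-s}Y\rd(s)\dd s$. If the claim were false, then compactness would give a unit vector $c$ with
\[
 \int_0^\infty\e^{-s}c\T Y\rd(s)c\dd s+c\T Y_1c\le K(c\T v)^2 .
\]
Then $c\in\mathcal S$, so $c\T v=0$, which contradicts $Y_1>0$.

We now realize $G$ by time-varying feedback, as in covariance steering \citep{CGP16}. There is a smooth $U$ with $U+U\T=\partial G$ and $\cE\rd U=\cA\rd G$. Indeed, for $\cE\rd=\begin{bmatrix}I&0\end{bmatrix}$ the second equation prescribes the first block row of $U$, and \eqref{eq:mom} is the only compatibility condition. Write $G(t_0)=\sum_jv_jv_j\T$ and solve $\partial g_j=UG^{-1}g_j$ with $g_j(t_0)=v_j$. The $g_j$ are smooth reduced trajectories. Moreover, $\sum_jg_jg_j\T=G$, because both sides solve the same linear differential equation. By (F1), $g_j=\pi y_j$ with smooth trajectories $y_j$. Now \eqref{eq:timedet} and Lemma~\ref{lem:random} give $W^\infty(\xi_0)=-\infty$.

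If $\cK_0(P)\ge0$ with $P\le0$, then \eqref{eq:mom} gives $J_T\ge\tr(PX_0)+T\tr(PNN\T)$. So $W^\infty(\xi_0)>-\infty$.

Finally, let $M>0$ on $\ker\cE$. Then $\cK_\sigma(-I)\ge cI$ for some $c,\sigma>0$. By \eqref{eq:mom},
\[
 c\,\bE\int_0^T\e^{-\sigma t}\|z\|^2\dd t\le\e^{-\sigma T}J_T+\sigma\int_0^T\e^{-\sigma t}J_t\dd t+\tr(X_0+\sigma^{-1}NN\T).
\]
So every solution with $J\av(z)<\infty$ is of exponential order.
\end{proof}

\begin{example}\label{ex:fast}
The two infima can differ. Take $\ddot\ell=u$ with running cost $\ell^2+\dot\ell^2-\ell u$. Then $\Phi(\bar\lambda,\lambda)=1+2(\im\lambda)^2$, and the reduced weight is $\ell^2-\sigma\ell\dot\ell+2\dot\ell^2$. So $W\av$ is finite. But along $\ell=\e^{t^2}$ the running cost is $-\e^{2t^2}$, and Lemma~\ref{lem:random} gives $W^\infty=-\infty$.
\end{example}

\section{Conclusions and Outlook}

For well-posed, behaviorally controllable descriptor systems with arbitrary symmetric weights, we have determined the optimal time-average cost under full information whenever it is finite. Over solutions of exponential order, we have also characterized finiteness and constructed optimal controls. Both answers differ from those for the discounted problem. Feasibility depends on the null spaces of the KYP matrices for all discount rates. The optimal cost is governed by the averaged Popov function \eqref{eq:Phia}, whose factorials are the moments associated with hyperbolic discounting.

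Some questions remain open. We have not characterized when the two infima in Theorem~\ref{thm:all} differ, as they do in Example~\ref{ex:fast}. Systems that are only stabilizable are not covered, because our proofs rely on the image representation. Partial observations and multiplicative noise are also left for future work.

\end{document}
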